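\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Converse to the Spectral Stability Condition for SIS Processes with Highly Variable Recovery Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A susceptible-infected-susceptible (SIS) process with Poisson transmissions of rate $\beta$, on an undirected graph of spectral radius $\rho$, has mean extinction time at most linear in the number of nodes when $\beta\rho$ is bounded below one. This holds for every recovery distribution of mean one. We ask how conservative the condition is when only the mean recovery time is known, and we show that, for large $\rho$, it loses at most a factor $\sqrt2$. For every $c>\sqrt2$, we construct one recovery distribution of mean one such that, on every graph with $\rho$ large and $\beta\rho\ge c$, the mean extinction time from the fully infected state is at least $\exp(\rho/\log^C\rho)$, where $C=C(c)$. A phase-type version with $\lceil\log_2\rho\rceil$ phases has exponential decay rate at most $\exp(-\rho/\log^C\rho)$. Stars show that the constant $\sqrt2$ is optimal, that the exponent is optimal up to the logarithmic factor, and that recovery times of bounded variance cannot give such a converse. The results concern the exact stochastic process.
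\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} methods for analyzing and containing epidemics in networks rest on one inequality. If the transmission rate $\beta$, the mean recovery time, and the spectral radius $\rho$ of the network have product less than one, then the Markovian susceptible-infected-susceptible (SIS) process dies out quickly~\cite{Ganesh2005}. Ogura and Preciado~\cite{Ogura} extended this analysis to phase-type transmission and recovery times. For Poisson transmissions and recovery times of mean one, their lower bound on the decay rate is positive exactly when $\beta\rho<1$, whatever the shape of the recovery distribution. In their experiments with log-normal times, the certified stability region hardly moves with the variance of the recovery time, in agreement with the mean-field analysis in~\cite{Cator2013}.

The condition $\beta\rho<1$ is therefore a \emph{robust} certificate, valid for all recovery distributions with the given mean. For the exponential distribution it can be very conservative. On a star with $n$ nodes, the mean extinction time stays polynomial in $n$ as long as $\beta\rho=O(\sqrt{\log n})$ (see~\cite{Ganesh2005,Berger2005} and Proposition~\ref{prop:star}). The converse in~\cite{Ganesh2005} uses an isoperimetric constant, which can be far smaller than $\rho$. This leads to the following question: is the spectral condition also very conservative as a robust certificate, or is there a recovery distribution that makes it nearly necessary on every network?

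Several works bear on this question. The authors in~\cite{Ball2016} proved that, on the complete graph, the mean duration of an outbreak started by one node depends on the recovery distribution only through its mean. In models without reinfection, variability of the infectious period tends to weaken the epidemic~\cite{Wilkinson2018}. The threshold decreases when nodes have permanently different recovery rates~\cite{Arruda2020}, but that effect is already visible in the linearized model. For exponential recovery, sharper sufficient conditions for stability were derived in~\cite{Ruhi2016,Ogura2018,Masuda2020}. The timing of reinfections along an edge was used to approximate the threshold in~\cite{Parshani2010}. Finally, the pair approximation in~\cite{Mata2013} predicts the threshold $\beta\rho\approx\sqrt2$ for Markovian stars, although the Markovian extinction time is polynomial on both sides of this value. To our knowledge, no converse in terms of $\rho$ alone, valid within a constant factor on all graphs, has been proved for any recovery distribution.

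In this paper, we prove such a converse with the best constant, for Poisson transmissions on undirected graphs. For each $c>\sqrt2$, we exhibit a mixture of exponential distributions, of mean one and independent of the graph, under which the fully infected state has mean extinction time at least $\exp(\rho/\log^C\rho)$ whenever $\rho$ is large and $\beta\rho\ge c$. We assume nothing about the degrees, the expansion, or the number of nodes. The same bound holds for a phase-type distribution with $\lceil\log_2\rho\rceil$ phases, and for a log-normal distribution whose variance grows suitably with $\rho$. Conversely, if $\beta\rho$ is fixed below $\sqrt2$, then stars have mean extinction time $O(n)$ for \emph{every} recovery distribution of mean one. The value predicted in~\cite{Mata2013} is thus the exact worst-case threshold of large stars, and no graph of large spectral radius has an asymptotically larger one.

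Section~\ref{sec:math} fixes notation and proves two elementary lemmas. Section~\ref{sec:model} describes the model and the recovery distributions. Section~\ref{sec:relay} constructs a branching process that bounds the epidemic from below. Section~\ref{sec:analysis} contains the stability condition and its converse, and Section~\ref{sec:examples} shows that they are sharp.

\section{Mathematical Preliminaries}\label{sec:math}

Graphs are finite, simple, and undirected. A graph has $n$ nodes, adjacency matrix $A$, and spectral radius $\rho=\rho(A)$. The set of neighbors of node $i$ is $\mathcal N_i$. We put $B=A/\rho$, so that every row of every power of $B$ has Euclidean norm at most one. A \emph{walk} of length $m$ is a sequence $\gamma=(\gamma_0,\dots,\gamma_m)$ in which consecutive nodes are adjacent. We write $\one$ for the all-ones vector, $\one_H$ for the indicator vector of a set $H$, and $\log$ for the natural logarithm.

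We use the Mecke formula~\cite[Chapter~4]{Last2017}: if $\Pi$ is a Poisson process with intensity measure $\nu$ and $f\ge0$, then
\[
E\sum_{x\in\Pi}f(x,\Pi)=\int E[f(x,\Pi\cup\{x\})]\,\nu(dx).
\]

Throughout, $F$ is a distribution on $(0,\infty)$ with mean one, and $g(t)=F((t,\infty))$ is its survival function. Thus $g$ is itself a probability density on $[0,\infty)$. Its $m$-fold convolution is denoted by $g^{*m}$. If $F$ has a density, its \emph{hazard rate} is $h=-g'/g$.

\begin{lemma}\label{lem:g}
For all $t>0$ and $m\ge1$,
\begin{equation}\label{eq:conv}
t\,g^{*m}(t)\le m,\qquad \int_0^\infty\!\!\int_0^\infty g(a+a')g(a')\,da\,da'=\frac12 .
\end{equation}
If $h$ is bounded and nonincreasing and $L>0$, then
\begin{align}
g(a+2L)&\ge g(2L)\int_0^Lg(a+t)\,dt &&(a\ge0),\label{eq:dfr1}\\
g(a+L)/g(a)&\ge Lg(2L) &&(a\ge L).\label{eq:dfr2}
\end{align}
\end{lemma}

\begin{proof}
Markov's inequality gives $tg(t)\le1$. For $m\ge2$, symmetry gives $tg^{*m}(t)=m\int_0^t ag(a)g^{*(m-1)}(t-a)\,da\le m$. The double integral is the probability that one of two independent variables with density $g$ exceeds the other. If $h$ is nonincreasing, then $g(2L)g(a+t)\le g(a+2L)g(t)$ for $t\le L$, and integration yields~\eqref{eq:dfr1}. Likewise, $g(a+L)/g(a)\ge g(2L)/g(L)\ge Lg(2L)$ for $a\ge L$.
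\end{proof}

\begin{lemma}\label{lem:laplace}
Let $Z\ge0$ be a random variable, $\xi\in[0,1]$, and $\Lambda\ge1$. If $E[e^{-\Lambda Z}]\le e^{-4\Lambda\xi}$, then $E[\min(Z,1)]\ge(1-e^{-\Lambda})\xi$.
\end{lemma}

\begin{proof}
If $\xi\le1/2$, Jensen's inequality gives $E[\min(Z,1)]\ge1-E[e^{-Z}]\ge1-e^{-4\xi}\ge\xi$. If $\xi\ge1/2$, then $P(Z<1)\le e^{\Lambda-4\Lambda\xi}\le e^{-\Lambda}$.
\end{proof}

\section{SIS Model with Diffuse Recovery Times}\label{sec:model}

\subsection{Networked SIS Model}

We study the generalized networked SIS model of~\cite{Ogura} with exponential transmission times. An infected node makes attempts on each neighbor at the points of an independent Poisson process of rate $\beta$. An attempt on an infected node has no effect. An attempt on a susceptible node starts an \emph{infection}, whose lifetime is an independent sample from $F$. When this lifetime ends, the node is susceptible again. The nodes of a set $\mathcal V_0$ start infections at time zero. We write $z_i(t)=1$ if node $i$ is infected at time $t$, and $z_i(t)=0$ otherwise.

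\begin{definition}
The \emph{exponential decay rate}~\cite{Ogura} is
\[
\lambda=-\sup_{\mathcal V_0}\limsup_{t\to\infty}\frac1t\log\sum_{i=1}^nE[z_i(t)].
\]
The \emph{extinction time} $\tau$ is the first time at which no node is infected, when $\mathcal V_0$ is the set of all nodes.
\end{definition}

\subsection{Diffuse Recovery Times}

The function $tg(t)$ is the density $g$ viewed on a logarithmic time axis. We are interested in distributions for which it is spread over many scales.

\begin{definition}\label{defn:diffuse}
Let $K\ge2$ and $1\le R\le\infty$. We call $F$ \emph{$(K,R)$-diffuse} if its hazard rate is bounded and nonincreasing and there exists $t_0>0$ such that
\begin{enumerate}
\item[a)] $tg(t)\le1/K$ for all $t>0$;
\item[b)] $\int_{t_0}^\infty g(t)\,dt\le1/K$;
\item[c)] $tg(t)\ge(K+\log(t/t_0))^{-4}$ for all finite $t\in[t_0,Rt_0]$.
\end{enumerate}
\end{definition}

Since $g\le1$, item~b) forces $t_0\ge1/2$. Our main example is the following. For integers $q\ge J\ge2$, where $q=\infty$ is allowed, and for $0\le j<q$, let
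\[
\pi_j=\frac{(J+j)^{-2}}{\sum_{0\le i<q}(J+i)^{-2}},\qquad \mu_j=2^j\sum_{0\le i<q}\pi_i2^{-i}.
\]
Let $F_{J,q}$ be the mixture that gives weight $\pi_j/\mu_j$ to the exponential distribution of mean $\mu_j$. These weights sum to one, and the mixture has mean one. For finite $q$, it is a phase-type (hyper-exponential) distribution with $q$ phases, with $\mu_{q-1}\le2^{q-1}$ and second moment at most $2^q$.

\begin{lemma}\label{lem:mixture}
If $K\ge4\cdot10^4$ is an integer, $J=16K$, and $q>J^2$, then $F_{J,q}$ is $(K,2^{q-1-J^2})$-diffuse.
\end{lemma}

\begin{proof}
The function $g$ is log-convex, so $h$ is nonincreasing, and $h\le1/\mu_0$. We have $tg(t)=\sum_j\pi_j(t/\mu_j)e^{-t/\mu_j}$. The denominator of $\pi_j$ lies in $[1/(4J),2/J]$, so $\pi_j\le4/J$. Since $xe^{-x}\le\min(x,1/x)$, we get $tg(t)\le16/J$, which is item~a). With $t_0=\mu_{J^2}$,
\[
\int_{t_0}^\infty g\le\sum_{j\le J^2}\pi_j2^{j-J^2}+\sum_{j>J^2}\pi_j\le\frac8J+\frac4J,
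\]
which gives item~b). For $t$ as in item~c), choose $j$ with $\mu_j\le t<2\mu_j$ and put $y=\log(t/t_0)$. Then $J+j\le272(K+y)^2$, and hence $tg(t)\ge\pi_j/4\ge2K\cdot272^{-2}(K+y)^{-4}\ge(K+y)^{-4}$.
\end{proof}

\section{Balanced Walks and the Relay Process}\label{sec:relay}

The spectral condition counts all walks as chains of infections. A chain breaks, however, when it reaches a node that is still infected. In this section, we select walks on which only half of the infections can cause this problem. We then show that each of those infections costs little more than a factor two.

Fix $c>\sqrt2$. Choose $b$ with $\sqrt2<b<\min(c,2)$, and put $\delta=\min(c,2)-b\in(0,1)$. Choose $\epsilon>0$ such that
\[
\chi=be^{-3\epsilon}/\sqrt2>1 .
\]
Let $D=2^{12}$, and let $k$ be the largest power of two not exceeding $K^{1/4}$. Choose $K_0=K_0(c)\ge20$ such that, for all $K\ge K_0$,
\begin{equation}\label{eq:K0}
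1-\frac{4k^2(k\log D+3)}{K}\ge e^{-\epsilon},\qquad \frac{20\log(2Kk)}{k}\le\epsilon,\qquad 2\cdot16^{-k}\le\epsilon .
\end{equation}
The following assumption is in force throughout this section.

\begin{assumption}\label{assm}
The graph is connected, $F$ is $(K,R)$-diffuse with $K\ge K_0$, and $N\ge8$ is an even integer with $2^{40N}\le R\le\rho$.
\end{assumption}

\subsection{Balanced Walks}

Let $v>0$ satisfy $Av=\rho v$ and $\sum_iv_i^2=1$. Fix a total order $\prec$ on the nodes such that $i\prec j$ implies $v_i\le v_j$. The eigenvalue equation shows that each node has at most $\rho$ neighbors above it, and that $v_j\le\rho v_i$ for adjacent nodes. A position $p$ of a walk $\gamma$ is \emph{rising} if $\gamma_p\prec\gamma_{p+1}$, and \emph{falling} if $\gamma_{p+1}\prec\gamma_p$.

Two nodes $i,j$ are \emph{linked} if $(B^m)_{ij}>\rho^{-1/4}$ for some $0\le m\le N$. Every node is linked to itself, and to at most $(N+1)\rho^{1/2}$ nodes in total. A walk is \emph{regular} if, whenever $r<s$ and $\gamma_r,\gamma_s$ are linked, position $r$ is falling and position $s-1$ is rising. Reversal preserves regularity. Put
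\[
\theta=\frac1{16(N+1)^4\log_2\rho}.
\]

\begin{lemma}\label{lem:walks}
There exist a nonempty set $H$ of nodes and a set $\mathcal W$ of regular walks of length $N$, with both ends in $H$, such that:
\begin{enumerate}
\item every walk in $\mathcal W$ has exactly $N/2$ falling positions;
\item every node of $H$ is the last node of at least $\theta\rho^N$ walks in $\mathcal W$;
\item $(B^m\one_H)_j\le2$ for all $m\ge0$ and every node $j$ visited by a walk in $\mathcal W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_0,\dots,X_N$ be the stationary Markov chain with transition probabilities $B_{ij}v_j/v_i$. It is reversible, and it gives a walk $\gamma$ probability $v_{\gamma_0}v_{\gamma_N}\rho^{-N}$. Each falling transition has probability at most $1/\rho$. Hence, for $r<s$, the probability that $s-1$ is falling and $X_s$ is linked to $X_r$ is at most $(N+1)\rho^{-1/2}$. Applying this also to the reversed chain, we see that $X$ fails to be regular with probability at most $(N+1)^3\rho^{-1/2}\le8\theta$. The last inequality uses $\rho\ge2^{40N}$.

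Call a walk of length $N/2$ a \emph{climb} if $v$ attains its maximum along the walk at the last position. A position maximizing $v$ along $X$ is the end of a climb, read forwards if the position is at least $N/2$ and backwards otherwise. By a union bound, a stationary walk of length $N/2$ is a climb with probability at least $1/(N+1)$.

Partition the nodes into bins $\{i:\bar v/2<v_i\le\bar v\}$, where $\bar v$ ranges over the integer powers of two. The \emph{class} of a climb consists of its final bin and its number of falling positions. Climbs from a given node have at most $(\frac N2\log_2\rho+2)(\frac N2+1)\le(N+1)^2\log_2\rho$ classes. Given $X_{N/2}$, the two halves of $X$, read outwards, are independent and identically distributed. By the Cauchy--Schwarz and Jensen inequalities, they are climbs of the same class with probability at least $16\theta$.

Thus, with probability at least $8\theta$, the walk $X$ is regular, has $N/2$ falling positions, has both ends in one bin, and visits no higher bin. Let $\mathcal W(H_0)$ be the set of such walks with ends in the bin $H_0$. It is closed under reversal. For some nonempty bin $H_0$, it has probability at least $8\theta\sum_{i\in H_0}v_i^2$, and therefore $|\mathcal W(H_0)|\ge2\theta\rho^N|H_0|$.

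As long as some remaining node of $H_0$ is the last node of fewer than $\theta\rho^N$ remaining walks, delete it together with the walks that start or end there. By reversal symmetry, each deletion removes fewer than $2\theta\rho^N$ walks, so the procedure stops at a nonempty set $H$. This proves the first two statements. The third follows from $B^m\one_H\le2B^mv/\bar v=2v/\bar v$.
\end{proof}

For $i',i\in H$, let $W_{i'i}$ be $\rho^{-N}$ times the number of walks in $\mathcal W$ from $i'$ to $i$. The lemma gives
\begin{equation}\label{eq:W}
\theta\le\sum_{i'\in H}W_{i'i}\le2 .
\end{equation}

\subsection{The Relay Process}

We will take $N$ unbounded while $F$ stays fixed. To keep side branches from overtaking a chain, we insert delays at sparse positions. Consider a walk of length at most $N$. For a rising position $p$, let $w_p$ be the largest power of two $w\le N$ such that $p$ is the first rising position in its block $\{jw,\dots,(j+1)w-1\}$. This number depends only on $\gamma_0,\dots,\gamma_{p+1}$. We call $p$ \emph{delayed} if it is rising and $w_p\ge k$. We will use the following property:
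\begin{equation}\label{eq:dyadic}
\text{any $m$ consecutive positions, the last of which is rising, include a rising $p$ with $w_p>m/2$.}
\end{equation}
Indeed, take the largest power of two $w\le m$, and take the first rising position in the block of length $w$ that contains the last position.

\begin{definition}
Let $T=4ND^Nt_0$, and let $0\le\kappa_i\le8^{-N}$ for $i\in H$. The \emph{relay process} is the following branching process on the time interval $[0,T)$, started empty. Particles of generation zero immigrate at each $i\in H$ at rate $\kappa_i$. All particles have independent lifetimes with distribution $F$. The \emph{trail} of a particle is the walk formed by the nodes of its ancestors and its own node. A living particle of generation $p\le N-2$ gives birth at each neighboring node at rate $b/\rho$, except that a birth is suppressed if position $p$ would be delayed in the child's trail and the parent is younger than $D^{w_p}t_0$.

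A particle is \emph{clear} if neither it nor any of its ancestors found another living particle at its node at birth.
\end{definition}

At any time, a node carries at most one living clear particle.

\begin{proposition}\label{prop:first}
For $\gamma\in\mathcal W$, the expected total time lived in $[0,T)$ by clear particles with trail $(\gamma_0,\dots,\gamma_{N-1})$ is at least $\kappa_{\gamma_0}T\rho^{1-N}\chi^N/30$.
\end{proposition}

\begin{proof}
Consider a particle with this trail, observed at a time when it is alive. Its ancestral line, including the particle itself, is the \emph{spine}. For $0\le s<N$, let $u_s$ and $\ell_s$ be the birth time and the lifetime of the spine particle of generation $s$. Put $a_s=u_{s+1}-u_s$, where $u_N$ is the observation time. Let $Q$ be the probability measure under which the pairs $(a_s,\ell_s)$ are independent with distribution $1_{\{0<a<\ell\}}\,da\,F(d\ell)$. Under $Q$, each $a_s$ has density $g$, and $a_s/\ell_s$ is uniform on $(0,1)$.

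Applying the Mecke formula in each generation, we see that spines have intensity
\[
\kappa_{\gamma_0}(b/\rho)^{N-1}\,du_0\,dQ,
\]
restricted to those that respect the delays and lie in $[0,T)$. Given the spine, the families founded by the other immigrants and by the other children of spine particles form a Poisson process with the original birth rules.

Call the spine \emph{admissible} if:
\begin{enumerate}
\item[a)] $D^{w_p}t_0\le a_p\le2D^{w_p}t_0$ at each delayed position $p$, and $\ell_s\le t_0$ at each other position $s$;
\item[b)] $a_p\ge D^k\ell_r$ whenever $r$ is falling and $p$ is the first rising position after $r$.
\end{enumerate}
An admissible spine with $u_0<T/2$ respects the delays and lies in $[0,T)$. We will show that
\begin{equation}\label{eq:twobounds}
Q(\text{admissible})\ge2^{-N/2}e^{-2\epsilon N},\qquad P(\text{clear}\mid\text{spine})\ge e^{-2-\epsilon N},
\end{equation}
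the latter for every admissible spine. The proposition follows because $2be^2<30$.

\emph{Step 1: Admissibility.}
If $p$ is delayed, then requirement~b) for $p$ follows from~a). If $p$ is rising and not delayed, group it with the maximal run of falling positions immediately before it. By~\eqref{eq:dyadic}, the group has $m<2k$ positions. With probability $1/m$, the largest $a_s$ in the group is $a_p$. Items~a) and~b) of Definition~\ref{defn:diffuse} give
\[
Q(\ell_s>t_0)=t_0g(t_0)+\int_{t_0}^\infty g\le\frac2K
\]
and
\[
Q(a_r<a_p<D^k\ell_r)\le\frac1KE_Q\Bigl[\log\frac{D^k\ell_r}{a_r}\Bigr]=\frac{k\log D+1}{K}.
\]
By~\eqref{eq:K0}, the group meets its requirements with probability at least
\[
\frac1m-\frac{m(k\log D+3)}K\ge\frac{e^{-\epsilon}}m\ge e^{-\epsilon}2^{-(m-1)}.
\]
The numbers $m-1$ add up to at most $N/2$. Each position that is neither delayed nor in a group meets its requirement with probability at least $1-2/K\ge e^{-\epsilon}$.

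Since $2D^N\le R$, item~c) of Definition~\ref{defn:diffuse} shows that a delayed position with $w_p=w$ meets its requirement with probability at least
\[
D^wt_0\,g(2D^wt_0)\ge\tfrac12(K+10w)^{-4}\ge(Kw)^{-5}.
\]
There are at most $2N/w$ such positions, and
\[
\sum_{w=k,2k,4k,\dots}\frac{10N}w\log(Kw)=\frac{20N}k\log(2Kk)\le\epsilon N .
\]
Independence now gives the first bound in~\eqref{eq:twobounds}.

\emph{Step 2: Clearness.}
Fix an admissible spine. Suppose that $r<s<N$ and that $\gamma_r,\gamma_s$ are linked. By regularity, $r$ is falling and $s-1$ is rising. Hence
\begin{equation}\label{eq:y}
\ell_r\le t_0,\qquad y:=(u_s-u_r)/\ell_r\ge D^k .
\end{equation}
In particular, no spine particle finds an earlier spine particle alive at its node. Call a particle off the spine a \emph{blocker} if it is alive at $\gamma_s$ at time $u_s$ for some $s<N$. The number of families containing a blocker is Poisson. It therefore suffices to show that the expected number of blockers is at most $2+\epsilon N$.

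By the third statement of Lemma~\ref{lem:walks}, the families of other immigrants contribute at most $N\sum_{m<N}2\cdot8^{-N}b^m\le2N^24^{-N}\le1$.

Next, fix $r<s<N$ and $1\le m<N$. Consider blockers at $(\gamma_s,u_s)$ that branch off the spine at generation $r$ and belong to generation $r+m$. For each walk of length $m$ from $\gamma_r$ to $\gamma_s$, the expected number that follow this walk is at most
\begin{equation}\label{eq:side}
(b/\rho)^m\int_{u_r}^{u_r+\ell_r}g^{*m}(u_s-u)\,du .
\end{equation}
The integral is at most one. If $\gamma_r,\gamma_s$ are not linked, the sum over walks is thus at most $2^m\rho^{-1/4}$. Whether or not they are linked, the sum over walks whose last step falls is at most
\[
2^m\sum_{j\succ\gamma_s}(B^{m-1})_{\gamma_rj}B_{j\gamma_s}\le2^m\rho^{-1/2},
\]
by the Cauchy--Schwarz inequality and because $\gamma_s$ has at most $\rho$ neighbors above it. These two cases contribute at most $N^32^N\rho^{-1/4}\le1$ in total.

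It remains to treat linked pairs and walks whose last step rises. Apply~\eqref{eq:dyadic} to the positions $r,\dots,s-1$ of the spine, obtaining $p$ with $w_p>(s-r)/2$. If $p$ is delayed, then $u_s-u_r\ge D^{w_p}t_0$. If it is not, then $k>(s-r)/2$. In both cases,~\eqref{eq:y} gives $y\ge D^{(s-r)/2}$. The same argument, applied to the positions $r,\dots,r+m-1$ of the blocker's trail, shows that such a blocker can exist only if $y\ge D^{m/2}$. Taking the geometric mean of the three lower bounds on $y$, we may assume that
\[
1/y\le16^{-k}\,4^{-(s-r)}\,4^{-m}.
\]
In~\eqref{eq:side} we have $u_s-u\ge y\ell_r/2$, so the integral is at most $2m/y$ by~\eqref{eq:conv}. Since the entries of $B^m$ are at most one, the remaining contribution is at most
\[
\sum_{r<N}\sum_{s>r}\sum_{m\ge1}2m\,2^m\,16^{-k}\,4^{-(s-r)}\,4^{-m}\le\tfrac43N16^{-k}\le\epsilon N .
\]
This proves the second bound in~\eqref{eq:twobounds}.
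\end{proof}

We also need a rough second-moment bound.

\begin{lemma}\label{lem:second}
Fix $i\in H$ and put $I=\rho\sum_{i'\in H}\kappa_{i'}W_{i'i}$. Let $\tilde U$ be the total time lived in $[0,T)$ by particles whose trail, extended by $i$, belongs to $\mathcal W$. Then $E[\tilde U^2]\le8^NT^2\rho I$.
\end{lemma}

\begin{proof}
Ignoring the delays, we get $E[\tilde U]\le2^NTI$, and this is at most $T\rho$ by~\eqref{eq:W}. Condition on a spine as in the preceding proof. The last spine particle contributes at most $T$ to $\tilde U$, and the families of other immigrants contribute at most $T\rho$ in expectation. The spine particle of generation $r$ gives birth for a time at most $T$. With $m=N-1-r$, its side branches thus contribute in expectation at most
\[
Tb^m\sum_{j\in\mathcal N_i}(B^m)_{\gamma_rj}=Tb^m\rho\,(B^{m+1})_{\gamma_ri}\le2^NT\rho .
\]
The conditional mean of $\tilde U$ is therefore at most $(2+N2^N)T\rho\le4^NT\rho$. The Mecke formula gives $E[\tilde U^2]\le4^NT\rho\,E[\tilde U]$.
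\end{proof}

\section{Decay Rate Analysis}\label{sec:analysis}

We first give a stability condition valid for all recovery distributions of mean one. A \emph{star forest} is a graph whose edges form node-disjoint stars. Define
\[
\rho_*=\min\Bigl\{\rho,\ \min_{A_1}\bigl(\rho(A_1)/\sqrt2+2\rho(A-A_1)\bigr)\Bigr\},
\]
where $A_1$ ranges over the $n\times n$ adjacency matrices of star forests contained in the graph. When $\rho_*=\rho$, the next proposition is the usual first-moment bound, as in~\cite{Ganesh2005,Ogura}.

\begin{proposition}\label{prop:stable}
If $\beta\rho_*<1$, then $E[\tau]\le2n/(1-\beta\rho_*)$ for every $F$ of mean one. If, in addition, $F$ is a mixture of exponential distributions with means at most $\mu$, then $\lambda\ge(1-\sqrt{\beta\rho_*})/\mu$.
\end{proposition}

\begin{proof}
Take $\alpha\ge0$ with $\hat g=\int_0^\infty e^{\alpha t}g(t)\,dt<\infty$, and give weight $e^{\alpha t}$ to an infection that starts at time $t$. Each infection has an ancestral walk starting at an initially infected node. Extending this walk by one edge multiplies the expected total weight by at most $\beta\hat g$.

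For an extension of the form $i\to j\to i$, the first infection of $i$ must have ended before the attempt from $j$ arrives. By~\eqref{eq:conv}, the factor for these two edges together is at most
\[
\beta^2\int_0^\infty\!\!\int_0^\infty e^{\alpha(a+a')}\bigl(g(a)-g(a+a')\bigr)g(a')\,da\,da'\le\beta^2\bigl(\hat g^2-\tfrac12\bigr)=(\beta\hat g\vartheta)^2,
\]
where $\vartheta=(1-1/(2\hat g^2))^{1/2}$. Note that $1/\sqrt2\le\vartheta\le\min(1,\hat g/\sqrt2)$.

A maximal run of $m$ consecutive edges of a star forest contains at least $(m-2)/2$ edge-disjoint pieces of the form center--leaf--center. It therefore gains a factor $\vartheta^{m-2}\le2\vartheta^m$. The number of these runs exceeds the number of other edges in the walk by at most one. Summing over walks gives, for every $\mathcal V_0$,
\[
\int_0^\infty e^{\alpha t}\sum_iE[z_i(t)]\,dt\le2\hat g\sum_{m\ge0}\one^\top\bigl(\beta\hat g\,[\vartheta A_1+2(A-A_1)]\bigr)^m\one .
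\]
The same bound holds with $A$ in place of the matrix in square brackets. Hence the integral is at most $2n\hat g/(1-\hat g^2\beta\rho_*)$ whenever the denominator is positive.

Taking $\alpha=0$ proves the first claim, since $\tau\le\int_0^\infty\sum_iz_i(t)\,dt$. For a mixture, $\hat g\le1/(1-\alpha\mu)$, so the integral is finite if $\alpha\mu<1-\sqrt{\beta\rho_*}$. The sum $\sum_iE[z_i(t)]$ is within a factor $n$ of the survival probability, which is nonincreasing in $t$. Finiteness of the integral thus implies $\lambda\ge\alpha$.
\end{proof}

Our main result is the following converse.

\begin{theorem}\label{thm:main}
For every $c>\sqrt2$, there exist $K_0$ and $C$ with the following property. Let $F$ be $(K,R)$-diffuse with $K\ge K_0$, and consider any graph with $\rho\ge3$ and
\[
\Lambda=\frac{\min(R,\rho)}{(K\log\rho)^C}\ge1 .
\]
If $\beta\rho\ge c$, then $\lambda\le e^{-\Lambda}$ and $E[\tau]\ge e^{\Lambda}$.
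\end{theorem}

We record two consequences before proving the theorem.

\begin{corollary}\label{cor:PH}
For every $c>\sqrt2$, there exist $J$ and $C$ such that, for the recovery distribution $F_{J,q}$ with $J\le q\le\infty$, we have $\lambda\le e^{-\Lambda}$ and $E[\tau]\ge e^\Lambda$ whenever $\rho\ge3$, $\beta\rho\ge c$, and $\Lambda=\min(2^q,\rho)/\log^C\rho\ge1$. In particular, the following hold on all graphs whose spectral radius exceeds a constant depending on $c$.
\begin{enumerate}
\item For the single distribution $F_{J,\infty}$,
\[
E[\tau]\le\frac{2n}{1-\beta\rho_*}\ \text{ if }\beta\rho_*<1,\qquad E[\tau]\ge e^{\rho/\log^C\rho}\ \text{ if }\beta\rho\ge c .
\]
\item For the phase-type distribution $F_{J,q}$ with $q=\lceil\log_2\rho\rceil$,
\[
\lambda\ge\frac{1-\sqrt{\beta\rho_*}}{\rho}\ \text{ if }\beta\rho_*<1,\qquad\lambda\le e^{-\rho/\log^C\rho}\ \text{ if }\beta\rho\ge c .
\]
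\end{enumerate}
\end{corollary}

\begin{proof}
Fix an integer $K\ge\max(K_0,4\cdot10^4)$ and let $J=16K$. Since $\log\rho\ge\log3>1$, constant factors can be absorbed by increasing $C$, and $\Lambda\ge1$ then forces $q>J^2$. Apply Lemma~\ref{lem:mixture}, Theorem~\ref{thm:main}, and Proposition~\ref{prop:stable}.
\end{proof}

The second consequence concerns the family used in the experiments of~\cite{Ogura}, at much larger variances than those considered there.

\begin{corollary}\label{cor:lognormal}
For every $c>\sqrt2$, there exist $\sigma_0$ and $C$ with the following property. Let the logarithm of the recovery time be normal with mean $-\sigma^2/2$ and variance $\sigma^2$, where $\sigma\ge\sigma_0$. If $\rho\ge3$, $\beta\rho\ge c$, and $\Lambda=\min(e^\sigma,\rho)/(\sigma\log\rho)^C\ge1$, then $E[\tau]\ge e^\Lambda/2$.
\end{corollary}

\begin{proof}
Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. All limits below are as $\sigma\to\infty$. With $z=(\log t+\sigma^2/2)/\sigma$, we have $d\log h/dz=\varphi(z)/\bar\Phi(z)-z-\sigma$. Since $\varphi(z)/\bar\Phi(z)\le1+\max(z,0)$, the hazard rate is nonincreasing for $z\ge1-\sigma$, that is, for $t\ge t_*=e^{\sigma-3\sigma^2/2}$. The density of $F$ is at most $e^{\sigma^2}$ and $g(t_*)\ge1/2$, so $h\le2e^{\sigma^2}$ on $[0,t_*]$.

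Let $h_*$ equal $2e^{\sigma^2}$ on $[0,t_*]$ and $h$ afterwards. Then $h_*\ge h$ is bounded and nonincreasing. Since $t_*e^{\sigma^2}\to0$, its survival function satisfies $(1-o(1))g\le g_*\le g$ uniformly, and its mean is $m_*=1-o(1)$. The SIS process with hazard rate $h$ dominates the one with hazard rate $h_*$. Indeed, use the same attempts in both. As $h(a')\le h_*(a)$ for $a'\ge a$, recoveries can be coupled so that each infection in the second process is matched by one at least as old in the first.

For $t=e^{\sigma^2/2+\sigma x}$, a direct calculation gives
\[
tg(t)=\int_0^\infty\varphi(x+y)e^{-\sigma y}\,dy\le\frac1{\sigma\sqrt{2\pi}},\qquad\int_t^\infty g\le\bar\Phi(x).
\]
Let $x_0=\sqrt{2\log\sigma}$. Then $\bar\Phi(x_0)\le1/(2\sigma)$, and $tg(t)\ge\varphi(x_0+2)/(2\sigma)=\sigma^{-2-o(1)}$ for $x_0\le x\le x_0+1$. For large $\sigma$, the survival function $g_*(m_*t)$ therefore defines a $(\sigma,e^\sigma)$-diffuse distribution of mean one. This change of time unit replaces $\beta$ by $m_*\beta$. Theorem~\ref{thm:main}, applied with $(c+\sqrt2)/2$ in place of $c$, gives $E[\tau]\ge m_*e^\Lambda$.
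\end{proof}

To prove the theorem, we follow one cycle of the epidemic. Old infections next to $H$ drive relay processes, these keep many neighbors of $H$ infected, and a fraction of the resulting infections grow old in turn.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may restrict attention to a component of spectral radius $\rho$ and replace $R$ by $\min(R,\rho)$. Take $b,\delta,\chi,K_0$ from Section~\ref{sec:relay}, and put $\omega=(K+\log\rho)^{-4}$. Let $N\ge8$ be the smallest even integer such that
\begin{equation}\label{eq:gain}
\chi^N\delta\omega^2\theta\ge2^{14}.
\end{equation}
Then $N=O(\log(K\log\rho))$, with a constant depending only on $c$. Choose $C$ so that $2^{40N}\le(K\log\rho)^C$. Then $R\ge2^{40N}\Lambda$, and Assumption~\ref{assm} holds. Also,~\eqref{eq:gain} implies $\omega,\theta\ge2^{-N}$.

Since $T\le Rt_0/(8N)$, there is an integer multiple $L$ of $T$ in $[Rt_0/4,Rt_0/2]$, and $L\ge2NT$. Item~c) of Definition~\ref{defn:diffuse} gives $2Lg(2L)\ge\omega$. Define
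\[
M=\lfloor8^{-N}\rho\rfloor,\qquad\zeta=\frac L{8^{N+2}T\rho},\qquad\alpha=\frac{\zeta g(2L)}4,\qquad\Lambda_1=\frac{\zeta M}2 .
\]
These parameters satisfy
\begin{equation}\label{eq:params}
\frac{\zeta\omega}8\le\alpha L\le\zeta\le8^{-N},\qquad\alpha\le\frac1{60\cdot8^NT\rho},\qquad\Lambda_1\ge\frac{R}{2^{12}N2^{18N}}\ge2^{20N}\Lambda .
\end{equation}

Let $S(t)$ be the set of nodes carrying an infection of age at least $L$ at time $t$. For $i\in H$, put
\[
x_i(t)=\min\bigl\{1,\,|S(t)\cap\mathcal N_i|/M\bigr\}.
\]
We claim that, for any configuration of infections and ages at time zero and any $i\in H$,
\begin{equation}\label{eq:claim}
E[x_i(2L)]\ge(1-e^{-\Lambda_1})\,\xi,\qquad\text{where}\quad\xi=\frac{\sum_{i'\in H}W_{i'i}\,x_{i'}(0)}{\sum_{i'\in H}W_{i'i}} .
\end{equation}
Fix the configuration and $i$, and define
\[
U=\sum_{j\in\mathcal N_i}\int_0^Lz_j(t)\,dt,\qquad Y=|S(2L)\cap\mathcal N_i| .
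\]

\emph{Step 1: Coupling with relay processes.}
For each $i'\in H$, choose $S_{i'}\subset S(0)\cap\mathcal N_{i'}$ of size $Mx_{i'}(0)$. Let $d_j$ be the remaining lifetime of the initial infection of node $j$, with $d_j=0$ if there is none. The $d_j$ are independent. We condition on $d=(d_j)_j$ and set
\[
\kappa_{i'}=\frac\delta\rho\,|\{j\in S_{i'}:d_j>L\}|\le8^{-N}.
\]
Divide $[0,L)$ into $L/T$ half-open slots of length $T$. In each slot, run an independent relay process with these immigration rates. Call a particle \emph{active} if it is clear and no node $j$ on its trail has $d_j$ in the current slot.

We couple these processes with the SIS process, using the standard hazard-rate coupling~\cite{Lindvall1986}, so that the following invariant holds: if an active particle of age $a$ lives at node $j$ at time $t$, then either $t<d_j$, or $j$ carries an infection of age at least $a$.

Regard the immigration at $i'$ as a superposition of streams of rate $\delta/\rho$, one for each $j\in S_{i'}$ with $d_j>L$. Each event in such a stream is declared an attempt from $j$ on $i'$. Each birth by an active particle is declared an attempt along the corresponding edge. All these attempts come from infected nodes. Their total rate on a directed edge is at most $(b+\delta)/\rho\le\beta$, and we supply the missing rate by additional attempts. The node of a newborn active particle is then infected, so the invariant holds at its birth.

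If the particle is born before $d_j$, then its slot ends no later than $d_j$, and the invariant persists. Otherwise, the infection at $j$ is at least as old as the particle, so its hazard rate is no larger. We end both together at the hazard rate of the infection, and we end the particle alone at the remaining rate. All other transitions occur separately. Each marginal process has its prescribed rates, and the invariant is preserved.

\emph{Step 2: A lower-tail bound for $U$.}
Let $U_l$ be the total time lived in slot $l$ by active particles whose trail, extended by $i$, belongs to $\mathcal W$. Given $d$, the $U_l$ are independent, and the coupling gives $U\ge\sum_lU_l$. A given trail is excluded by $d$ in at most $N\le L/(2T)$ slots. With $I$ as in Lemma~\ref{lem:second}, that lemma and Proposition~\ref{prop:first} yield
\[
\sum_lE[U_l\mid d]\ge\frac{\chi^NLI}{60},\qquad\sum_lE[U_l^2\mid d]\le8^NLT\rho I .
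\]
From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and from~\eqref{eq:params}, we obtain
\[
E[e^{-\alpha U}\mid d]\le\exp(-\alpha L\chi^NI/120)=\exp\Bigl(-\sum_je_j1_{\{d_j>L\}}\Bigr),
\qquad e_j=\frac{\alpha L\chi^N\delta}{120}\sum_{i':\,j\in S_{i'}}W_{i'i}.
\]
By~\eqref{eq:W} and~\eqref{eq:params}, $e_j\le1$ and $\sum_je_j\ge\alpha L\chi^N\delta\theta M\xi/120$. By~\eqref{eq:dfr2}, $P(d_j>L)\ge\omega/2$ for $j\in S(0)$. Averaging over $d$ and using $1-e^{-x}\ge x/2$ on $[0,1]$, we get
\begin{equation}\label{eq:U}
E[e^{-\alpha U}]\le\exp\Bigl(-\frac\omega4\sum_je_j\Bigr)\le\exp\Bigl(-\frac{\chi^N\delta\omega^2\theta}{3840}\,\zeta M\xi\Bigr)\le e^{-4\zeta M\xi}.
\end{equation}

\emph{Step 3: From infected time to old infections.}
We now consider the SIS process alone, without conditioning on $d$. List, in order of their starting times, the infections in $\mathcal N_i$ that are present at time zero or start in $(0,L]$. Let $\ell$ denote the remaining lifetime for an infection of the first kind, and the whole lifetime for one of the second kind. Each infection contributes at most $\min(\ell,L)$ to $U$. Those with $\ell>2L$ occupy distinct nodes of $S(2L)$. Hence $e^{\alpha U-\zeta Y}$ is at most the product of the factors
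\[
\exp\bigl(\alpha\min(\ell,L)-\zeta1_{\{\ell>2L\}}\bigr)\le1+\frac\zeta2\Bigl(g(2L)\min(\ell,L)-1_{\{\ell>2L\}}\Bigr),
\]
where we used $\alpha L\le\zeta\le1$. Given the preceding factors, $\ell$ has survival function $g(a+\cdot)/g(a)$, where $a$ is the initial age, or zero for a new infection. By~\eqref{eq:dfr1}, each factor has conditional mean at most one. The partial products form a nonnegative supermartingale, so $E[e^{\alpha U-\zeta Y}]\le1$. By~\eqref{eq:U} and the Cauchy--Schwarz inequality,
\[
E[e^{-\Lambda_1Y/M}]=E[e^{-\zeta Y/2}]\le E[e^{\alpha U-\zeta Y}]^{1/2}E[e^{-\alpha U}]^{1/2}\le e^{-4\Lambda_1\xi}.
\]
Lemma~\ref{lem:laplace} now proves~\eqref{eq:claim}.

\emph{Step 4: Iteration.}
Start with all nodes infected. For $i\in H$, counting the walks of $\mathcal W$ that end at $i$ by their last edge gives $\theta\rho^N\le2\rho^{N-1}|\mathcal N_i|$, by Lemma~\ref{lem:walks}. Thus $|\mathcal N_i|\ge M$. Considering the initial infections of $M$ neighbors, we get $E[x_i(2L)]\ge g(2L)$. The process of infections and their ages is Markov, so~\eqref{eq:claim} gives, for all $m\ge1$,
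\[
P(\tau>2Lm)\ge\min_{i\in H}E[x_i(2Lm)]\ge g(2L)(1-e^{-\Lambda_1})^{m-1}.
\]
Since $L\ge1$, it follows that $\lambda\le-\log(1-e^{-\Lambda_1})/(2L)\le e^{-\Lambda_1}\le e^{-\Lambda}$. Summing over $m$ gives
\[
E[\tau]\ge2Lg(2L)e^{\Lambda_1}\ge\omega e^{\Lambda_1}\ge2^{-N}\exp(2^{20N}\Lambda)\ge e^\Lambda .\qedhere
\]
\end{proof}

\begin{remark}
The distribution $F_{J,\infty}$ and the log-normal distributions have no exponential moments, so $\lambda=0$ for them, and the informative quantity is $E[\tau]$. The two bounds on $E[\tau]$ in Corollary~\ref{cor:PH} separate linear from superpolynomial growth in $n$ as soon as $\rho\ge(\log n)^{1+a}$ for a fixed $a>0$. The two bounds on $\lambda$ do not involve $n$. In their setting every phase has mean at most $\rho$, so the slow decay is caused by reinfection.
\end{remark}

\section{Extremal Examples}\label{sec:examples}

We first show that the constants $1$ and $\sqrt2$ cannot be improved. On the complete graph with $\beta\rho$ fixed above one, the mean extinction time is exponential in $n$ already for exponential recovery~\cite{Ganesh2005,Ball2016}.

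On a star, $\rho_*\le\rho/\sqrt2$. More generally, consider any sequence of graphs with $\rho\to\infty$, each of which is the edge-disjoint union of a star forest and a graph of spectral radius $o(\rho)$. Decompositions of this kind are used to locate the eigenvalues of scale-free networks~\cite{Flaxman2005}. For such a sequence, $\rho_*\le(1+o(1))\rho/\sqrt2$. Let $\beta=c/\rho$ with $c$ fixed. If $c<\sqrt2$, Proposition~\ref{prop:stable} gives $E[\tau]=O(n)$ uniformly over all $F$ of mean one. If $c>\sqrt2$, Corollary~\ref{cor:PH} gives a fixed $F$ of mean one with $E[\tau]\ge\exp(\rho^{1-o(1)})$. Provided that $\rho\ge(\log n)^{1+a}$, the worst-case threshold for superpolynomial survival is therefore $(\sqrt2+o(1))/\rho$.

Stars also show that a large variance is indispensable.

\begin{proposition}\label{prop:star}
Consider the star with $d$ leaves, so that $\rho=\sqrt d$, and let $c=\beta\rho$. If $F$ has mean one and second moment $V\le\infty$, then
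\[
E[\tau]\le d+(1+\beta d)(1+d+\beta d)\exp\bigl(c^2+\min\{c\rho,\,c^2V/2\}\bigr).
\]
\end{proposition}

\begin{proof}
Generate potential attempts by the center on the leaves at total rate $\beta d$, whether or not the center is infected. Attach an independent \emph{script} to each of them and to each initially infected leaf. A script consists of a leaf lifetime, a rate-$\beta$ Poisson process of attempts on the center during that lifetime, and a proposed lifetime of the center for each of those attempts. The SIS process follows a script when the corresponding leaf infection takes place.

The \emph{duration} of a script is the time until all its proposed infections of the center have ended, or zero if there are none. The time of its last attempt is at most the leaf lifetime, and at most the sum of the attempt times. The mean duration is thus at most $\min(1,\beta V/2)+\beta$. The non-initial scripts form an initially empty $M/G/\infty$ queue with load $\nu\le c^2+\min(c\rho,c^2V/2)$. Its busy periods begin at rate $\beta d$ per unit of idle time. They have mean $(e^\nu-1)/(\beta d)$, because the stationary probability of an empty queue is $e^{-\nu}$.

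Let $\tau_0$ be the maximum of the center's initial lifetime and the durations of the initial scripts. It is independent of the queue, and $E[\tau_0]\le1+d+\beta d$. Let $\tau_1\ge\tau_0$ be the time at which the accumulated idle time reaches $\tau_0$. Then $E[\tau_1]=e^\nu E[\tau_0]$. At time $\tau_1$, the center is susceptible and no script has a pending attempt, so the center is never infected again. The expected total infected time of all nodes is therefore at most $E[\tau_1]+d+\beta dE[\tau_1]$, and this bounds $E[\tau]$.
\end{proof}

For fixed $c$, however large, recovery times of bounded variance thus give $E[\tau]=O(n^{3/2})$ on stars. For $F_{J,q}$, the proposition gives $\log E[\tau]=O(\min(2^q,\rho)+\log\rho)$. The exponent in Corollary~\ref{cor:PH} is therefore optimal up to a power of $\log\rho$.

\section{Conclusion}

For SIS processes with Poisson transmissions on undirected graphs of large spectral radius, we have shown that the condition $\beta\rho<1$ is within a factor $\sqrt2+o(1)$ of being necessary when only the mean recovery time is known. The factor is attained by stars. It arises because a chain of infections can be routed so that only half of its infections threaten later steps, and each of these costs essentially at most a factor two. The variance of the recovery time, which does not enter the spectral condition, can change the mean extinction time from polynomial to stretched exponential.

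Two questions remain open. One is to determine the worst-case threshold of a general graph within the interval $[1/\rho,\sqrt2/\rho]$. The other is to find the corresponding constant for non-exponential transmission times, where the Poisson structure used in Section~\ref{sec:relay} is not available.

\end{document}
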